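# HVAdam Revisited: A One-Step Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

HVAdam (Zhang et al. 2025) supplements an Adam-type update with a step along a *hidden vector*. Its main guarantee has two parts: a regret bound for online convex optimization and a rate for non-convex stochastic optimization. We obtain each part by summing one elementary inequality, with constants at least as good as the original ones. In the non-convex case, a single nonnegative potential accounts for both the momentum and the changing preconditioner, and the rate improves from $O(\log T/\sqrt T)$ to $O(1/\sqrt T)$. This result assumes a monotone preconditioner, which the original proof also assumes but its first statement omits. We show that the statement is false without that assumption.

## Introduction

The convergence of stochastic gradient descent takes a few lines to prove: one bounds the progress of a single step and sums. Proofs for adaptive optimizers are usually much longer. For HVAdam, the length has three causes. **1. The Hidden Vector:** the update has a second direction, produced by a nonlinear recursion with restarts. **2. Momentum:** the step follows an average of old gradients. **3. The Changing Preconditioner:** the matrix that scales a sample depends on that sample.

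We handle all three within a single step, before any sum is taken. The contributions are these:

- We prove the regret bound of Zhang et al. (2025, Sec. C) for every momentum schedule they allow, with two of its six terms removed.
- We prove their non-convex bound (Sec. D) with its logarithmic term removed, and give a counterexample when monotonicity is dropped.
- We prove their auxiliary estimate for the hidden vector (Sec. B) with half the constant.

The Appendix contains the statements and complete proofs. No lemma from the cited papers is assumed.

## Background and Motivation

**Notations**

- $\theta_t,g_t\in\mathbb R^d$: the iterate and the gradient observed there. Powers and quotients of vectors act on each coordinate.
- $m_t,v_t,s_t\in\mathbb R^d$: the momentum, hidden vector and scale estimate, all zero at $t=0$.
- $\|\cdot\|$: the Euclidean norm. We write $\|x\|_W^2=\langle x,Wx\rangle$.
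- $\Pi_{\mathcal F,W}(z)$: the point of a closed convex set $\mathcal F$ nearest to $z$ in $\|\cdot\|_W$.

### The HVAdam Optimizer

As in the original analysis, bias correction is left out. The state evolves by

$$m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad p_t=(g_t-v_{t-1})^2,$$

$$\eta_t=\frac{p_t}{(g_t-m_t)^2+\gamma p_t+\epsilon},\qquad s_t=\beta_2s_{t-1}+(1-\beta_2)\eta_tp_t+\epsilon',$$

where $0\le\beta_{1,t}\le\beta_1<1$ and $0\le\beta_2<1$. The original regret proof treats $s_t$ as the moving average of $\eta_tp_t$, which means $\epsilon'=0$. The pseudocode has $\epsilon'=\epsilon$. We cover both choices.

At the first step and at each restart, $v_t=m_t$. Otherwise

$$v_t=k_tm_t+(1-k_t)v_{t-1},\qquad k_t=\frac{\langle v_{t-1}-m_t,v_{t-1}\rangle}{\|v_{t-1}-m_t\|^2},$$

with $k_t=0$ if $v_{t-1}=m_t$. The step along $v_t$ is weighted by $\delta_t$, a moving average of the cosine between $v_t$ and $m_t$ that is reset to zero at restarts.

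### Problems and Motivation

For non-convex problems, Chen et al. (2019) handle momentum through an auxiliary sequence of iterates. Zou et al. (2019) use a recursion for the inner product of the gradient and the step, while Défossez et al. (2022) expand the momentum into past gradients.

The closest earlier work, and the simplest earlier route we know, is that of Alacaoglu et al. (2020). They rewrite the momentum recursion as a three-term identity, sum it, and estimate the pieces separately. Zhang et al. (2025) use the same identity after absorbing the hidden vector into a surrogate gradient. The later analysis of Anon (Zhang et al. 2026) also draws on it.

For convex problems, the original proof follows Reddi et al. (2018) in dividing by $1-\beta_{1,t}$. It then replaces this factor by $1-\beta_1$ in a sum whose terms can have either sign. Phuong and Phong (2019) showed that this step is invalid in the analysis of AMSGrad. Our proof never makes the division.

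## The One-Step Argument

**Hidden Vector.** The vector $v_t$ is the shortest vector on a line through $m_t$, so $\|v_t\|\le\|m_t\|$. The two main proofs need nothing else about it. In the convex case, we pair it with the new iterate through the optimality condition of the projection, so it contributes just one linear term. This device comes from proximal methods (Chen and Teboulle 1993; Duchi et al. 2010).

**Potential.** In the non-convex case, with diagonal preconditioner $A_t$ and coordinatewise gradient bound $N$, we use

$$\Psi_t=N^2\operatorname{tr}A_t-\beta_1\langle\nabla f(\theta_{t+1}),A_tm_t\rangle .$$

The decrease of the trace pays for the standard replacement of $A_t$ by $A_{t-1}$, which is known before sampling. The remaining trace dominates the momentum term, so $\Psi_t\ge0$. We start from the same recursion as Alacaoglu et al. (2020), and the simplification comes from this grouping of terms.

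**Learning Rate.** We keep the learning rate out of the potential and sum by parts, as in Zinkevich (2003). This removes the logarithm because the original theorem assumes $f$ is bounded above. Zhuang et al. (2021) obtain a logarithm-free rate under that assumption for an update without momentum. Wang and Johansson (2021) obtain such a rate for SGD with momentum.

## Comparison with Earlier Proofs

| | Zhang et al. (2025) | This paper |
|---|---|---|
| Non-convex: pieces estimated separately | four | one inequality, summed once |
| Non-convex: estimates of preconditioner change | two | one |
| Non-convex: final momentum term | Young's inequality | $\Psi_T\ge0$ |
| Non-convex: surrogate sequences | gradient and momentum | none |
| Convex: sums estimated separately | five | one inequality, summed once |
| Convex: hidden-vector terms | three | one |

The first three rows concern the decomposition of Alacaoglu et al. (2020) itself. These savings remain when the hidden vector is absent, for example for AMSGrad on a bounded objective.

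## Conclusion

Both convergence guarantees for HVAdam follow from a norm bound and a one-step inequality. They retain the limitations of the original analysis: gradients are bounded, bias correction is omitted, and the regret bound is sublinear only if the momentum parameter tends to zero on average. They also require a monotone preconditioner, which HVAdam does not enforce. Appendix E shows that it can otherwise fail to converge.

# Appendix

## A. Two elementary facts

The number $k_t$ minimizes the quadratic $r\mapsto\|rm_t+(1-r)v_{t-1}\|^2$. Comparing with $r=1$ gives

$$\|v_t\|\le\|m_t\|, \tag{1}$$

which also holds at restarts. Between restarts, comparing with $r=0$ gives $\|v_t\|\le\|v_{t-1}\|$.

Next, let $0=w_0\le w_1\le\dots\le w_T$ and $0\le\phi_t\le\Phi$. Summation by parts gives

$$\sum_{t=1}^Tw_t(\phi_t-\phi_{t+1})=\sum_{t=1}^T(w_t-w_{t-1})\phi_t-w_T\phi_{T+1}\le w_T\Phi. \tag{2}$$

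## B. Convergence of the hidden vector

**Theorem B.1.** *Suppose that $v_1=m_1$, that no restart occurs up to step $T$, and that:*

- *$m_t=v^*+\zeta_t$ with $\langle v^*,\zeta_t\rangle=0$.*
- *The norms $\|\zeta_t\|$ are independent, with density $\rho(x)=\frac{\sqrt2}{\sigma\sqrt\pi}e^{-x^2/2\sigma^2}$ on $[0,\infty)$.*

*Then*

$$\|v_T\|=\min_{1\le t\le T}\|v_t\|\le\min_{1\le t\le T}\|m_t\|,\qquad \mathbb E\|v_T-v^*\|\le\frac{\sigma\sqrt{\pi/2}}{T}.$$

Independence is implicit in the original proof. If all the $\zeta_t$ were equal, $v_t$ would never move.

***Proof:*** The first claim follows from Appendix A. Every $m_t$, and hence every $v_t$, lies in the affine space $v^*+(v^*)^\perp$. On this space $\|z\|^2=\|v^*\|^2+\|z-v^*\|^2$, so $\|v_T-v^*\|\le\min_t\|\zeta_t\|$.

Put $Q(x)=\int_x^\infty\rho$. For $x,u\ge0$ we have $\rho(x+u)\le\rho(x)e^{-u^2/2\sigma^2}$, and integrating in $u$ gives $Q\le\sigma\sqrt{\pi/2}\,\rho$. Therefore

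$$\mathbb E\min_t\|\zeta_t\|=\int_0^\infty Q^T\le\sigma\sqrt{\pi/2}\int_0^\infty Q^{T-1}\rho=\frac{\sigma\sqrt{\pi/2}}T.\qquad\square$$

## C. Convergence in online convex optimization

Let $\theta_1\in\mathcal F$, $\alpha_{1,t}=\alpha_1/\sqrt t$, $\alpha_{2,t}=\alpha_2/t$, and

$$\theta_{t+1}=\Pi_{\mathcal F,\operatorname{diag}\sqrt{s_t}}\big(\theta_t-\alpha_{1,t}s_t^{-1/2}m_t-\alpha_{2,t}\delta_tv_t\big).$$

**Theorem C.1.** *Suppose that:*

- *$\mathcal F$ is closed and convex, with $\ell_\infty$ diameter at most $D$.*
- *Each $f_t$ is convex, $g_t\in\partial f_t(\theta_t)$, and $\|g_t\|_\infty\le G/2$.*
- *$\gamma>0$, $\;0<c\le s_{t,i}\le s_{t+1,i}$, and $0\le\delta_t\le c_r$.*

*Put $H^2=G^2/\gamma+\epsilon'/(1-\beta_2)$. For every $\theta^*\in\mathcal F$, the regret $R_T=\sum_{t=1}^T[f_t(\theta_t)-f_t(\theta^*)]$ satisfies*

$$R_T\le\frac{D^2\sqrt T}{2\alpha_1}\sum_{i=1}^d\sqrt{s_{T,i}}+\frac{\alpha_1dG^2\sqrt T}{4\sqrt c}+dGD\sum_{t=1}^T\beta_{1,t}+\frac{\alpha_2c_rdGDH\sqrt T}{\alpha_1}. \tag{3}$$

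***Proof:*** Averaging gives $\|m_t\|_\infty\le G/2$, so $\|v_t\|\le\sqrt d\,G/2$ by (1). Hence $\sum_i\eta_{t,i}p_{t,i}\le\|g_t-v_{t-1}\|^2/\gamma\le dG^2/\gamma$. By induction, $\sum_is_{t,i}\le dH^2$.

Write $x_t=\theta_t-\theta^*$, $y_t=x_t-x_{t+1}$ and $W_t=\operatorname{diag}(\sqrt{s_t})/\alpha_{1,t}$. The optimality condition of the projection at $\theta^*$, Young's inequality and the definition of $m_t$ give, respectively,

$$\begin{aligned}
\langle m_t,x_{t+1}\rangle&\le\langle W_ty_t,x_{t+1}\rangle-\alpha_{2,t}\delta_t\langle W_tv_t,x_{t+1}\rangle,\\
\langle m_t,y_t\rangle&\le\tfrac12\|y_t\|_{W_t}^2+\tfrac12\|m_t\|^2_{W_t^{-1}},\\
\langle g_t-m_t,x_t\rangle&=\beta_{1,t}\langle g_t-m_{t-1},x_t\rangle\le\beta_{1,t}dGD.
\end{aligned}$$

By Cauchy–Schwarz, $|\langle\sqrt{s_t}\,v_t,x_{t+1}\rangle|\le D\|\sqrt{s_t}\|\,\|v_t\|\le dGDH/2$. Adding the three lines therefore yields

$$\langle g_t,x_t\rangle\le\frac{\|x_t\|_{W_t}^2-\|x_{t+1}\|_{W_t}^2}{2}+\frac{\alpha_1dG^2}{8\sqrt{ct}}+\beta_{1,t}dGD+\frac{\alpha_2c_rdGDH}{2\alpha_1\sqrt t}.$$

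By convexity, the left side is at least $f_t(\theta_t)-f_t(\theta^*)$. Sum over $t$, apply (2) in each coordinate with $\phi_t=x_{t,i}^2\le D^2$, and use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. $\square$

**Corollary C.2 (the original form).** *Under the same assumptions,*

$$R_T\le\frac1{1-\beta_1}\left[\frac{D^2\sqrt T}{2\alpha_1}\sum_{i=1}^d\sqrt{s_{T,i}}+\frac{\alpha_1dG^2\sqrt T}{2\sqrt c}+\frac{dD^2H}{2\alpha_1}\sum_{t=1}^T\sqrt t\,\beta_{1,t}+\frac{\alpha_2c_rdGDH\sqrt T}{\alpha_1}\right].$$

***Proof:*** We have $H\ge\sqrt c$, since $dc\le\sum_is_{t,i}\le dH^2$. Also $\beta_{1,t}(1-\beta_1)\le1/4$. The AM–GM inequality gives

$$\beta_{1,t}GD\le\frac{\beta_{1,t}D^2H\sqrt t}{2(1-\beta_1)\alpha_1}+\frac{\beta_{1,t}(1-\beta_1)\alpha_1G^2}{2H\sqrt t}\le\frac{\beta_{1,t}D^2H\sqrt t}{2(1-\beta_1)\alpha_1}+\frac{\alpha_1G^2}{8\sqrt{ct}}.$$

Substitute this into (3) and use $1\le1/(1-\beta_1)$. $\square$

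With the original proof's convention $\epsilon'=0$, we have $H=G/\sqrt\gamma$. The corollary is then the bound of Zhang et al. (2025, Sec. C) with its fourth and sixth terms, both nonnegative, deleted. Their corollary for $\beta_{1,t}=\beta_1\lambda^t$ follows from $\sum_t\sqrt t\,\lambda^t\le(1-\lambda)^{-2}$.

## D. Convergence in non-convex stochastic optimization

Let $\beta_{1,t}=\beta_1$, $k\in[1/2,1)$, $\alpha_t=\alpha_0t^{-k}$, and

$$\theta_{t+1}=\theta_t-\alpha_t\big(A_tm_t+t^{-k}B_tv_t\big). \tag{4}$$

For HVAdam, $A_t=\operatorname{diag}(\sqrt{s_t}+\epsilon)^{-1}$ and $B_t=\delta_tI$. The theorem allows any diagonal matrices determined by the history $\mathcal H_t$ through step $t$.

**Theorem D.1.** *Suppose that:*

- *$f^*\le f\le F$, and $\nabla f$ is $L$-Lipschitz.*
- *$\mathbb E[g_t\mid\mathcal H_{t-1}]=\nabla f(\theta_t)$ and $\|g_t\|_\infty\le N$.*
- *$0\prec C_lI\preceq A_t\preceq C_rI$, $\;0\preceq B_t\preceq C_rI$, and $0<\alpha_0\le C_l/(LC_r^2)$.*
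- *$A_{t+1}\preceq A_t$.*

*Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{F-f^*}{\alpha_0C_l}\,T^{k-1}+\frac{3dC_rN^2}{C_l(1-\beta_1)(1-k)}\,T^{-k}. \tag{5}$$

*In particular, $k=1/2$ gives the rate $O(1/\sqrt T)$.*

The original bound is (5) with $F-f^*$ increased by $JN^2\big(1+\frac{C_r}{(1-\beta_1)C_l}\big)^2$, where $J>0$ has order $\log T$ at $k=1/2$. Thus (5) implies it. The expectation and the last assumption are missing from the first statement in Sec. D of Zhang et al. (2025). Their proof uses both, and their second theorem in that section states the monotonicity assumption.

***Proof:*** Write $\nabla_t=\nabla f(\theta_t)$, $\Delta_t=(f(\theta_t)-f(\theta_{t+1}))/\alpha_t$, $K=dC_rN^2$ and $A_0=C_rI$. All coordinates of $m_t$ and $\nabla_t$ lie in $[-N,N]$. Hence

$$\Psi_t:=N^2\operatorname{tr}A_t-\beta_1\langle\nabla_{t+1},A_tm_t\rangle\ge0,\qquad\Psi_0=K.$$

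By (1), both $A_tm_t$ and $B_tv_t$ have norm at most $C_r\sqrt dN$, so $\|\theta_{t+1}-\theta_t\|\le2\alpha_tC_r\sqrt dN$. Since $L\alpha_tC_r^2\le C_rt^{-k}$, smoothness gives

$$\langle\nabla_t-\nabla_{t+1},A_tm_t\rangle\le L\|\theta_{t+1}-\theta_t\|\,\|A_tm_t\|\le2Kt^{-k}, \tag{6}$$

$$\langle\nabla_t,A_tm_t\rangle\le\Delta_t+\frac{L\|\theta_{t+1}-\theta_t\|^2}{2\alpha_t}-t^{-k}\langle\nabla_t,B_tv_t\rangle\le\Delta_t+3Kt^{-k}. \tag{7}$$

The matrix $A_{t-1}-A_t$ is diagonal and nonnegative, so $\langle\nabla_t,(A_{t-1}-A_t)m_t\rangle\le N^2\operatorname{tr}(A_{t-1}-A_t)$. Therefore

$$\begin{aligned}
(1-\beta_1)\langle\nabla_t,A_{t-1}g_t\rangle
&=\langle\nabla_t,A_{t-1}m_t\rangle-\beta_1\langle\nabla_t,A_{t-1}m_{t-1}\rangle\\
&\le\Psi_{t-1}-\Psi_t+\langle\nabla_t-\beta_1\nabla_{t+1},A_tm_t\rangle\\
&\le\Psi_{t-1}-\Psi_t+(1-\beta_1)\Delta_t+3Kt^{-k}.
\end{aligned}$$

The last line uses $\beta_1$ times (6) plus $1-\beta_1$ times (7).

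Both $\nabla_t$ and $A_{t-1}$ are determined by $\mathcal H_{t-1}$, so the left side has expectation at least $(1-\beta_1)C_l\,\mathbb E\|\nabla_t\|^2$. By (2), $\sum_{t\le T}\Delta_t\le(F-f^*)/\alpha_T$. Summing gives

$$(1-\beta_1)C_l\sum_{t=1}^T\mathbb E\|\nabla_t\|^2\le(1-\beta_1)\frac{F-f^*}{\alpha_T}+3K\Big(1+\sum_{t=1}^Tt^{-k}\Big).$$

Finally, $1+\sum_{t\le T}t^{-k}\le2+\frac{T^{1-k}-1}{1-k}\le\frac{T^{1-k}}{1-k}$, because $k\ge1/2$. Divide by $(1-\beta_1)C_lT$. $\square$

## E. A simple function on which monotonicity is needed

This section is not used in the proofs above. It adapts the rare large gradients of Reddi et al. (2018) to HVAdam. Zhang et al. (2026, Sec. 6) give related non-convex examples for Adam.

**Proposition E.1.** *There is an instance of HVAdam with $k=1/2$ that satisfies the first three assumptions of Theorem D.1, but for which $\frac1T\sum_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2$ does not tend to zero.*

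***Proof:*** Take $f(x,y)=\sin x$, $\beta_1=\beta_2=\gamma=0$ and $\epsilon=1$. Let $x_t$ be the first coordinate of $\theta_t$, and set

$$g_t=(\cos x_t+\xi_t,\ U_t).$$

The noise variables are all independent, and $U_t$ is uniform on $[-1,1]$. We set $\xi_t=1998$ with probability $10^{-3}$ (a *spike*) and $\xi_t=-2$ otherwise. Then $g_t$ is unbiased and $\|g_t\|\le2000$.

Almost surely $g_t$ is not parallel to a given nonzero $v_{t-1}$. Thus $v_t\ne0$ for $t\ge1$, and the cosines defining $\delta_t$ exist. They are nonnegative because $v_t\perp m_t-v_t$, so $\delta_t\in[0,1]$.

Here $m_t=g_t$ and $s_t=p_t^2+\epsilon'$. For either value of $\epsilon'$,

$$\frac1{p_{t,i}+2}\le(A_t)_{ii}\le\frac1{p_{t,i}+1}.$$

By (1), the three assumptions hold with $L=C_r=1$, $N=2000$ and $\alpha_0=C_l=1/(4000^2+2)$.

Put $z_t=-(A_t)_{11}g_{t,1}$. At a step without a spike, $g_{t,1}\in[-3,-1]$ and $\|v_t\|\le\|g_t\|<4$. For $t\ge2$ there are four cases:

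| Spike at $t-1$ | Spike at $t$ | Probability | Consequence |
|---|---|---|---|
| no | no | $0.999^2$ | $p_{t,1}\le49$, so $z_t\ge1/51$ |
| yes | no | below $10^{-3}$ | $z_t\ge0$ |
| no | yes | below $10^{-3}$ | $p_{t,1}\ge1993^2$, so $z_t\ge-1$ |
| yes | yes | $10^{-6}$ | $z_t\ge-2000$ |

Hence $\mathbb Ez_t\ge0.998/51-0.003>0.01$. By (4), $x_{t+1}-x_t=\alpha_0t^{-1/2}z_t+O(1/t)$ uniformly, so

$$\mathbb E(x_{T+1}-x_1)\ge0.02\,\alpha_0\sqrt T-O(\log T).$$

Let $h(x)=x/2+\sin(2x)/4$, so that $h'(x)=\cos^2x$ and $|h''|\le1$. With $M=4000\alpha_0$ we have $|x_{t+1}-x_t|\le M/\sqrt t$. Taylor's formula gives

$$h(x_{t+1})-h(x_t)\le\frac M{\sqrt t}\|\nabla f(\theta_t)\|^2+\frac{M^2}{2t}.$$

Summing and using $|h(x)-x/2|\le1/4$, we obtain

$$M\sum_{t=1}^Tt^{-1/2}\,\mathbb E\|\nabla f(\theta_t)\|^2\ge0.01\,\alpha_0\sqrt T-O(\log T).$$

If $\sum_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2$ were $o(T)$, summation by parts would make the left side $o(\sqrt T)$, a contradiction. $\square$
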